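\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\prog}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}

\title{Using arbitrary programs as proposals is as hard as\\ inverting one-way functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sampler with internal random choices can serve as a Monte Carlo proposal even though its proposal probabilities are intractable.
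Known methods for this either run the sampler exponentially often in the worst case or need help from the programmer.
This paper proves that every program can be used efficiently in exact Metropolis-Hastings if and only if one-way functions do not exist.
From any one-way function we build a random-walk proposal for which ideal Metropolis-Hastings almost always accepts and mixes in a constant number of steps, while every efficient exact acceptance rule almost always rejects.
The rule may read the source code and the full trace, and may be trained offline without limit.
We also determine how the worst-case cost depends on the mutual information $I$ between internal and output choices.
About $2^I$ executions suffice when the information density is concentrated, and no runtime improves the exponent if exhaustive search is the best attack on some injective pseudorandom generator.
Finally, if one-way permutations exist, there is a program for which ideal importance sampling needs a constant number of particles, yet every efficient reweighting, exact or not, is almost maximally far from the target.
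\end{abstract}

\section{Introduction}
Importance sampling (IS) and Metropolis-Hastings (MH) correct the errors of a proposal by using its probabilities.
Cusumano-Towner and Mansinghka \cite{ctm} observed that users can often write a good sampler whose probabilities they cannot derive.
They showed that such a \emph{proposal program} can still be used if its probabilities are estimated from $K$ executions.
They suggested that the necessary $K$ is governed by the mutual information between internal and output choices, and that nested inference could improve on plain re-execution.
Later work built general frameworks for nested inference \cite{ravi,gensp}, in which the user supplies the nested algorithm.
This leaves a basic question.
Could a sufficiently good runtime make every proposal program work about as well as it would with known probabilities, at polynomial cost?

It is classical that computing the probabilities of a sampler, or recovering its trace from its output, can be cryptographically hard \cite{iluby,ilevin}.
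This does not settle the question.
A runtime has to do neither of these things.
It is handed the trace, and it only has to accept or reject in some way that balances.
It might also do well on just those programs that are good proposals, which are the only ones of interest.

We give three results.
First, we prove a dichotomy for MH.
If one-way functions do not exist, every program has an efficient exact acceptance rule that nearly matches the ideal acceptance rate.
If they do exist, there is an almost perfect proposal on which every efficient exact rule has a negligible acceptance rate.
This lower bound is our main result.
Second, we confirm the role of mutual information and show, under a quantitative assumption, that re-execution already has the optimal worst-case exponent.
Third, we show that giving up exactness does not help: for some programs, no efficient method of choosing among executions comes close to the target.

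\section{Notation} \label{sec:notation}
All objects depend on a size parameter $n$, and logarithms are in base two.
An algorithm is \emph{efficient} if it is a family of randomized circuits of size $\poly(n)$.
An efficient runtime may therefore contain the source code of the program, hand-derived facts about it, and parameters found by unlimited offline training.
A quantity is \emph{negligible}, written $\negl$, if it is eventually smaller in absolute value than every inverse polynomial.
A distribution is \emph{samplable} if an efficient algorithm samples it up to negligible total variation ($\tv$) error.

A \emph{proposal program} $\prog$ takes an input $x$, draws internal choices $u \in \{0,1\}^r$ uniformly, and draws an output $z$ with probability $p_O(z \mid u, x)$.
We require $p_O$ to be efficient to evaluate and to sample exactly.
It may be a point mass.
Programs that interleave internal and output choices are covered by letting $u$ be the coin flips behind the internal choices.
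The proposal probability is $p(z;x) := \E_u\, p_O(z \mid u,x)$.

In MH the input is the current state $z$, and the target $\pi$ is known through an efficiently computable multiple $\tilde\pi$.
The program is run once, producing $(u,z')$.
An \emph{acceptance rule} receives $(z,u,z',\tilde\pi(z),\tilde\pi(z'))$ and returns a rational $\alpha \in [0,1]$, and the chain moves to $z'$ with probability $\alpha$.
The \emph{flow} and the \emph{acceptance rate} of the rule are
\begin{equation}
\Phi(z,z') := \pi(z)\, \E\big[\alpha\, \one\{\prog \text{ proposes } z' \text{ from } z\}\big], \qquad a := \sum_{z,z'} \Phi(z,z').
\end{equation}
The rule is \emph{exact} for $\pi$ if $\Phi$ is symmetric.
A rule that keeps every target stationary is exact, as one sees by restricting $\tilde\pi$ to two points.
\emph{Ideal} MH uses the true proposal probabilities.
Its flow is $\min\{\pi(z)p(z';z), \pi(z')p(z;z')\}$, and its acceptance rate $a^*$ is the largest possible for an exact rule.

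A \emph{one-way function} is an efficient deterministic $f$ such that every efficient algorithm finds a preimage of $f(s)$, for uniform $s$, with negligible probability.
For $G:\{0,1\}^n \to \{0,1\}^{8n}$, the \emph{advantage} of a distinguisher is the absolute difference between its acceptance probabilities on $G(s)$ and on a uniform string.
An efficient deterministic $G$ is a \emph{pseudorandom generator} if every efficient distinguisher has negligible advantage.
We use two published facts, whose proofs apply to circuit families.
\begin{itemize}
\item[(F1)] If one-way functions exist, pseudorandom generators exist \cite{hill}.
If one-way permutations exist, injective pseudorandom generators exist \cite{goldreich}.
\item[(F2)] If one-way functions do not exist, then for every efficient deterministic $f$ and every $\delta = 1/\poly(n)$ there is an efficient $\mathsf{Inv}$ such that, for infinitely many $n$, the pairs $(s,f(s))$ and $(\mathsf{Inv}(f(s)),f(s))$ are within $\delta$ in total variation \cite{iluby}.
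\end{itemize}

\section{Metropolis-Hastings with an efficient runtime} \label{sec:mh}
Algorithm~\ref{alg:hard} shows a proposal program built from a pseudorandom generator $G$.
A \emph{block} is a triple $b = (M,\rho,s) \in \F_2^{i \times 8n} \times \F_2^{8n} \times \{0,1\}^n$, and we define
\begin{equation} \label{eq:F}
F(b) := \big(M,\ \rho,\ MG(s),\ \langle \rho, G(s)\rangle\big).
\end{equation}
The program hashes $t$ blocks into a label $c$ and a sign, and takes a step that encodes both.
Here $\F$ is the field of characteristic two whose elements are the bit strings of the same length as $c$.
The integers $i$, $k$ and $t$ are fixed in Appendix~\ref{app:hard}.

\begin{algorithm}
\begin{algorithmic}
\Require Generator $G$; integers $i,k,t$; current state $z \in \F^3 \times \mathbb{Z}_3$.
\State $\bb = (b_1,\ldots,b_t) \sim \mbox{Uniform}(\F_2^L)$ \Comment{$t$ blocks, $L$ bits in total}
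\State $A \sim \mbox{Uniform}(\F_2^{k \times L})$, \ $e \sim \mbox{Uniform}(\F_2^L)$
\State $c \gets \big(F(b_1),\ldots,F(b_t),\ A,\ A\bb,\ e\big)$ \Comment{Read as an element of $\F$}
\State $\zeta, \sigma \sim \mbox{Uniform}(\F)$
\State \Return $z + \big(\zeta,\ \sigma,\ c + \zeta\sigma,\ (-1)^{\langle e,\bb\rangle}\big)$
\end{algorithmic}
\caption{A random-walk proposal program that no efficient exact rule can use}
\label{alg:hard}
\end{algorithm}

\begin{theorem} \label{thm:hard}
Suppose that one-way functions exist.
Then for suitable $G,i,k,t$, Algorithm~\ref{alg:hard} has the following properties under the uniform target.
\begin{enumerate}
\item[(a)] For all large $n$ and from every state, ideal MH accepts with probability at least $1-2^{1-n}$, and after $m \ge 2$ steps it is within $2^{-m} + m2^{2-n}$ of the target in total variation.
\item[(b)] Every efficient acceptance rule that returns $0$ whenever $p(z;z') = 0$ accepts with negligible probability, uniformly over states $z$.
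In particular, this holds for every efficient exact rule.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:hard} contains the proof.
A step can be undone only if another trace has the same label and the opposite sign.
For almost every trace there are exponentially many such traces.
We show that uniform traces are nevertheless indistinguishable from a distribution of traces for which there are none.
An exact rule must reject the second kind, so it also rejects the first.

The hypothesis in (b) is much weaker than exactness, and this has several consequences.
It is preserved when a rule is made to reject after a time limit, so a rule with random running time has a negligible chance of accepting within any polynomial time.
The history of the chain can be built into the circuit, so rules with memory are covered.
Finally, (b) applies to the indicator that an estimate is positive.
Hence every efficient nonnegative unbiased estimator of the MH ratio is almost always zero, although the true ratio is almost always close to one.

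For the converse we use the interface of \cite{ctm}.
The procedure \textsc{simulate}$(x)$ runs $\prog$ once and returns its output $z$ with an estimate $\hat\xi$ of $p(z;x)$.
The procedure \textsc{assess}$(x,z)$ returns an estimate $\hat\xi \ge 0$ for a given $z$.
We call an implementation \emph{valid} if, for all $x$, $z$ and functions $\phi$,
\begin{equation} \label{eq:valid}
\E_{\textsc{simulate}(x)}\big[\one\{\text{output} = z\}\,\phi(\hat\xi)\big] = \E_{\textsc{assess}(x,z)}\big[\hat\xi\,\phi(\hat\xi)\big].
\end{equation}
Its \emph{error} under a distribution on inputs is
\begin{equation}
\err := \E_x \sum_z \E_{\textsc{assess}(x,z)} \big|\hat\xi - p(z;x)\big|.
\end{equation}

\begin{lemma} \label{lem:valid}
For a valid implementation, using \textsc{simulate} for the forward probability and \textsc{assess} for the reverse probability in the MH ratio gives a rule that is exact for every target.
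It satisfies $a \ge a^* - \err$, where the error is taken under $x \sim \pi$.
In IS, the ratio of the estimated weight to the ideal weight differs from $1$ by at most $\err$ in mean absolute value.
\end{lemma}

\begin{theorem} \label{thm:easy}
Suppose that one-way functions do not exist.
For every proposal program, every samplable input distribution and every $\epsilon = 1/\poly(n)$, there is an efficient implementation that is valid for all $n$ and has $\err \le \epsilon$ for infinitely many $n$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:easy}.
This is the easier direction.
The only difficulty is that the inverter in (F2) is approximate and has intractable probabilities of its own, while validity must hold exactly.

\begin{corollary} \label{cor:dichotomy}
The following are equivalent.
\begin{enumerate}
\item One-way functions do not exist.
\item For every proposal program, samplable input distribution and $\epsilon = 1/\poly(n)$, some efficient valid implementation has $\err \le \epsilon$ for infinitely many $n$.
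\item For every proposal program, samplable target and $\epsilon = 1/\poly(n)$, some efficient exact rule has $a \ge a^* - \epsilon$ for infinitely many $n$.
\item For every proposal program and samplable uniform target with $a^* \to 1$, some efficient exact rule has an acceptance rate that is not negligible.
\end{enumerate}
\end{corollary}

Indeed, Theorem~\ref{thm:easy} gives $1 \Rightarrow 2$, Lemma~\ref{lem:valid} gives $2 \Rightarrow 3$, the implication $3 \Rightarrow 4$ is immediate, and Theorem~\ref{thm:hard} gives $4 \Rightarrow 1$.
Statement 4 asks for very little, and only on the best proposals, yet it implies nearly ideal performance on all of them.

\section{Mutual information and the number of replicates} \label{sec:mi}
The implementation in \cite{ctm} averages $p_O(z \mid u_j,x)$ over $K$ values $u_j$.
In \textsc{assess} all of them are fresh, and in \textsc{simulate} one of them is the value that produced $z$.
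We call this the \emph{$K$-replicate} implementation.
For a random input $x$ and one execution $(u,z)$, define the information density and the mutual information
\begin{equation}
\iota := \log \frac{p_O(z \mid u,x)}{p(z;x)}, \qquad I := \E\,\iota = I(u;z \mid x).
\end{equation}
A standard truncation argument \cite{cd,cuff}, given in Appendix~\ref{app:easy}, yields an upper bound.

\begin{proposition} \label{prop:K}
The $K$-replicate implementation is valid, and $\err \le 2\Pr[\iota > \theta] + \sqrt{2^\theta/K}$ for every $\theta$.
In particular, $\err \le 4(I+1)/\log K + K^{-1/4}$ for $K \ge 2$.
\end{proposition}

So low mutual information does imply that few replicates are needed.
When $\iota$ is concentrated near its mean, $K$ need only be somewhat larger than $2^I$.
We now ask whether a runtime that reads the source code can do better.

Let $G:\{0,1\}^n \to \{0,1\}^{8n}$ be efficient and injective.
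Let $\lambda$ be the power of two in $[64n,128n)$, and let $n' := n - \log\lambda$.
The problem instance is a random function $h:\{0,1\}^{8n} \to \{0,1\}^{n'}$, given by the first $n'$ bits of a uniform polynomial of degree less than $4n$ over $\F_{2^{8n}}$.
The program $\prog_h$ ignores the current state, draws a uniform $s \in \{0,1\}^n$, and proposes $h(G(s))$.
Write $p_h$ for its output distribution, and let $\pi$ be uniform on $\{0,1\}^{n'}$.

\begin{theorem} \label{thm:tight}
For all large $n$:
\begin{enumerate}
\item[(a)] With probability at least $1-2^{-n/2}$ over $h$, we have $\frac12 \le p_h/\pi \le \frac32$ everywhere and $n'-1 \le I \le n'$.
For such $h$, the $K$-replicate rule with $K \ge 2^{I+2}/\epsilon^2$ has acceptance rate at least $1 - \lambda^{-1/2} - \epsilon$.
\item[(b)] Consider any acceptance rule that also receives $h$ and runs in time $T$.
Let $\bar a$ be its acceptance rate averaged over $h$, and let $q_h$ be the distribution of the state after one step from $\pi$.
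Then there is a distinguisher for $G$, obtained uniformly from the rule and $G$, with running time $T + \poly(n)$ and advantage at least
\begin{equation}
\frac12 \Big( \frac{\bar a}{\lambda} - \E_h \tv(q_h,\pi) \Big) - O(2^{-n}).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:plant}.
Call $G$ \emph{optimally secure} if it is computed by a uniform polynomial-time algorithm and, for every $\delta>0$, every uniform distinguisher running in time $2^{(1-\delta)n}$ has negligible advantage.
This says that exhaustive search is essentially the best attack, which is the usual design goal for a stream cipher.
Since $I = n - O(\log n)$ and $\lambda = O(n)$, Theorem~\ref{thm:tight} has the following consequence.

\begin{corollary} \label{cor:tight}
Suppose that $G$ is injective and optimally secure.
On $\prog_h$, the $K$-replicate rule with $K = O(2^I)$ has $\bar a \ge 0.99$ for large $n$.
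For every $\delta > 0$, every uniform rule that runs in time $2^{(1-\delta)I}$ and keeps $\pi$ stationary has negligible $\bar a$.
\end{corollary}

Here stationarity is needed for only one target, and reversibility is not needed.
If the rule merely has $\E_h\tv(q_h,\pi) = o(1/n)$, we still get $\bar a \to 0$.

\section{Application: Importance sampling and learned corrections} \label{sec:is}
A natural response to these results is to give up exactness, for example by training a classifier to predict importance weights.
To cover such methods, define a \emph{selector} to be an efficient algorithm that receives the problem instance and polynomially many independent executions of the program, with their internal choices, and returns the output of one execution.
Examples are importance resampling with any efficiently computed nonnegative weights, rejection sampling with a time limit, and independence MH with any efficient rule, started from a program output.
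No correctness property is assumed.

\begin{theorem} \label{thm:is}
Suppose that $G$ is an injective pseudorandom generator, and fix $\epsilon \in (0,1)$.
Let $d := \lceil 13/\epsilon\rceil \lambda$.
Consider the program that outputs $d$ independent draws from $\prog_h$, with the uniform target $\pi^{\otimes d}$.
For all large $n$:
\begin{enumerate}
\item[(a)] With probability at least $1-2^{-n/2}$ over $h$, importance resampling with ideal weights is within $\epsilon$ of the target in total variation, using a number of particles that depends only on $\epsilon$.
\item[(b)] For any fixed selector, the distribution $q_h$ of its output satisfies $\E_h \tv(q_h,\pi^{\otimes d}) \ge 1 - \epsilon$ once $n$ is large enough.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:is}.
By (F1), a one-way permutation is enough for the hypothesis.
A uniform string has on average $\lambda$ seeds that produce it under $\prog_h$.
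An output of $\prog_h$ has about $\lambda+1$, because its own seed also counts.
Ideal weights remove this excess, and we show that efficient selection does not change it.

\section{Related work}
Proposal programs were introduced in \cite{ctm}, building on auxiliary-variable MH \cite{storvik}.
Recursive auxiliary-variable inference \cite{ravi} and the stochastic probability interface \cite{gensp} allow general nested inference, and \cite{ravi} expresses the resulting variance in terms of the accuracy of the nested algorithms.
Other exact rules average acceptance ratios \cite{mhaar} or use Bernoulli factories \cite{kakkad}, and learned discriminators give inexact rules \cite{turner}.
Limits on the benefit of averaging are known for pseudo-marginal MH \cite{stl}, and \cite{correctors} studies the correction of samplers from samples alone.
These results concern particular algorithms or black-box access.
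To our knowledge, no earlier lower bound applies to all acceptance rules with access to the code and the trace.

Impagliazzo and Luby \cite{iluby} and Impagliazzo and Levin \cite{ilevin} showed that, in the absence of one-way functions, samplers can be inverted and their probabilities estimated on average.
Theorem~\ref{thm:easy} is an exact version of this idea.
The connection between conditioning and one-way functions is also discussed in \cite{afr}.
Recent work characterizes the verification of samplers by one-way functions \cite{cavalar} and gives cryptographic barriers to learning to sample \cite{risteski}.

The construction closest to Algorithm~\ref{alg:hard} is that of universal one-way hash functions from one-way functions, due to Rompel \cite{rompel} and simplified by Haitner et al.\ \cite{hhrvw}.
We take from it the outline of hashing the output of a hard function, repeating, and hashing the input.
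Hiding a bit in a preimage is standard in commitment schemes \cite{hm}.
Those results make it hard to \emph{find} a second preimage, which would rule out the acceptance rules that work by exhibiting a reverse trace.
Theorem~\ref{thm:hard} needs more: no efficient algorithm can \emph{assert} without error that a second preimage exists, although one almost always does.
A related two-sided decision problem was introduced as an assumption in \cite{dspr}.
We derive the property we need from any one-way function, using a Fourier test in the style of \cite{gl} and a minimax argument modeled on Nisan's proof of the hard-core lemma \cite{hardcore}.

\section{Discussion}
We have shown that the efficient, exact use of arbitrary proposal programs is equivalent to the nonexistence of one-way functions.
Under a stronger assumption, the original $K$-replicate method has the optimal worst-case exponent.
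If one-way functions exist, then no compiler or training procedure can supply good nested inference for all programs, and for some programs no user can either.
Guarantees of efficiency have to come from restrictions on the program, such as low mutual information.

Several limits of these results should be noted.
The lower bounds concern runtimes that correct the program as written.
Their targets are uniform, so a system that is free to replace the program can sample them directly.
The hard programs are cryptographic constructions, and the results do not show that any particular practical heuristic is hard.
The event that witnesses the distance in Theorem~\ref{thm:is} need not be efficiently recognizable.
Corollary~\ref{cor:tight} is stated for uniform rules because exponentially large precomputed tables can beat exhaustive search \cite{fn}.
We do not know whether Theorem~\ref{thm:is} follows from one-way functions alone.

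\appendix

\section{Proofs}

\subsection{A hard proposal program from any one-way function} \label{app:hard}
Let $G$ be a pseudorandom generator, which exists by (F1).
It need not be injective.
Put $w(y) := \Pr_s[G(s) = y]$ and $\beta := 1/(n+1)$.
The sets $\{y : 2^{-i} \le w(y) < 2^{1-i}\}$ for $i = 0,\ldots,n$ cover the range of $G$.
Fix $i$ for which this set, denoted $H$, has $w(H) \ge \beta$.
Then $\beta 2^{i-1} \le |H| \le 2^i$.
Also $2^{-i}$ is negligible, since otherwise testing for equality with a fixed element of $H$ would break $G$.
So for large $n$,
\begin{equation} \label{eq:H}
\beta/4 \le (|H|-1)\,2^{-i} \le 1.
\end{equation}
Use this $i$ in Equation~(\ref{eq:F}), and define
\begin{equation}
\ell(b) := \log |F^{-1}(F(b))| \in [0,n], \qquad \mu := \E\,\ell(b), \qquad \gamma := n^{-5}.
\end{equation}
Expectations over blocks are uniform unless another distribution is indicated.
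We first show that $\ell$ cannot be approximated even when the block is known.

\begin{lemma} \label{lem:count}
For every polynomial $S$ and all large $n$, no deterministic circuit $g$ of size $S(n)$ with rational output has $\E|g(b) - \ell(b)| \le \gamma$.
\end{lemma}

\begin{proof}
Suppose that such circuits exist for infinitely many $n$.
Define
\begin{align}
V(M,s) &:= 2^i \sum_{y :\, My = MG(s)} w(y), \\
W(M,\rho,s) &:= 2^{i+1-n+\ell(M,\rho,s)} = 2^i \sum_{y :\, My = MG(s)} w(y)\Big(1 + (-1)^{\langle \rho,\, y + G(s)\rangle}\Big). \label{eq:W}
\end{align}
Then $0 \le W \le 2V$.
Let $X(M,s)$ be the number of $y \in H \setminus \{G(s)\}$ with $My = MG(s)$, and put $B := 96/\beta^2$.
Call $(M,s)$ \emph{good} if
\[
X(M,s) \ge 1, \qquad V(M,s) \le B, \qquad \E_\rho |g - \ell| \le 1/(16B).
\]
Fix $s$ with $G(s) \in H$.
Distinct nonzero vectors over $\F_2$ are pairwise linearly independent, so the events $My = MG(s)$ for $y \ne G(s)$ are pairwise independent, each with probability $2^{-i}$.
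By~(\ref{eq:H}),
\[
\Pr[X \ge 1] \ge \frac{(\E X)^2}{\E X^2} \ge \frac{\E X}{1 + \E X} \ge \frac{\beta}{8}.
\]
For the same $s$ we have $\E_M V \le 2 + 1 = 3$.
Averaging over $s$ and using Markov's inequality twice, for large $n$,
\begin{equation} \label{eq:good}
\Pr[(M,s) \text{ is good}] \ge \frac{\beta^2}{8} - \frac{3}{B} - 16B\gamma \ge \frac{\beta^2}{16}.
\end{equation}

Let $\tilde W$ be $\min\{2^{i+1-n+g}, 2B\}$, computed to additive accuracy $1/8$.
The map $v \mapsto \min\{2^{i+1-n+v},2B\}$ is $2B$-Lipschitz, and it sends $\ell$ to $W$ when $V \le B$.
Hence $\E_\rho|\tilde W - W| \le 1/4$ for good $(M,s)$.

Consider the following efficient distinguisher on input $y$.
It draws $s$, and rejects if $G(s) = y$.
Otherwise it draws $M$ uniformly subject to $My = MG(s)$.
By sampling $\rho$, it estimates
\[
\varphi(M,s,y) := \E_\rho\Big[\tilde W(M,\rho,s)\,(-1)^{\langle \rho,\, y + G(s)\rangle}\Big]
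\]
to within $1/8$, with failure probability at most $2^{-n}$.
It accepts if the estimate is at least $1/2$.
Note that the constraint on $M$ has probability exactly $2^{-i}$.

If $(M,s)$ is good and $y$ is counted by $X(M,s)$, then by~(\ref{eq:W}) the Fourier coefficient of $W(M,\cdot,s)$ at $y + G(s)$ is $2^i w(y) \ge 1$.
Therefore $\varphi \ge 3/4$.
So for $y \sim w$, the acceptance probability is at least
\[
\frac12 \sum_{y \in H} w(y)\, 2^i \Pr_{M,s}\big[(M,s) \text{ is good},\ y \ne G(s),\ My = MG(s)\big]
\ \ge\ \frac12\, \E\big[X\, \one\{\text{good}\}\big] \ \ge\ \frac{\beta^2}{32},
\]
where the last step uses~(\ref{eq:good}).
On the other hand, acceptance requires $\varphi \ge 3/8$ unless the estimate fails.
By Parseval's identity, for each $(M,s)$ at most $8(2B+1)^2$ strings $y$ have $\varphi \ge 3/8$.
So for uniform $y$, the acceptance probability is at most $2^{-n} + 2^{-8n}\cdot 2^i \cdot 8(2B+1)^2$, which is negligible.
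This contradicts the pseudorandomness of $G$.
\end{proof}

Next we show that the mean of $\ell$ can be lowered without being detected.

\begin{lemma} \label{lem:tilt}
For every polynomial $S$, every $\eta = 1/\poly(n)$ and all large $n$, there is a distribution $\nu$ on blocks such that $\E_\nu \ell \le \mu - \gamma/2$, and $\E f - \E_\nu f \le \eta$ for every deterministic $[0,1]$-valued circuit $f$ of size at most $S(n)$.
\end{lemma}

\begin{proof}
Consider the finite zero-sum game in which the minimizer picks a block $b$, the maximizer picks such a circuit $f$ or the zero function, and the payoff is
\[
\ell(b) + \frac{n}{\eta}\big(\E f - f(b)\big).
\]
Suppose that the value is at most $\mu - \gamma/2$, and let $\nu$ be an optimal strategy for the minimizer.
Taking $f = 0$ gives the first claim.
The second follows from $\ell \ge 0$ and $\mu \le n$.

Otherwise, the minimax theorem gives a mixture $\bar f$ of circuits such that
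\[
\bar g(b) := \mu - \frac{\gamma}{2} + \frac{n}{\eta}\big(\bar f(b) - \E \bar f\big) \le \ell(b) \qquad \text{for every } b.
\]
Since $\E\bar g = \mu - \gamma/2$, we get $\E|\bar g - \ell| = \gamma/2$.
Replace the term $\bar f(b)$ by the average of $\lceil (4n/(\eta\gamma))^2 \rceil$ circuits drawn independently from the mixture.
For some draw, this changes $\bar g$ by at most $\gamma/4$ in mean absolute value.
Rounding the constants costs at most another $\gamma/4$.
The result is a circuit $g$ of polynomial size with $\E|g - \ell| \le \gamma$, which Lemma~\ref{lem:count} excludes for large $n$.
\end{proof}

We now fix the remaining parameters of Algorithm~\ref{alg:hard}:
\[
t := 32n^{13}, \qquad k := \lfloor t\mu - t\gamma/4 \rfloor.
\]
They do not depend on $S$, $\eta$ or $\nu$.
Lemma~\ref{lem:count} with $g=0$ gives $\mu > \gamma$, so $k > 0$ for large $n$.
Put $\Lambda(\bb) := \sum_j \ell(b_j)$.
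For independent blocks, Hoeffding's inequality shows that $\Lambda$ deviates from its mean by $t\gamma/8 = 4n^8$ in a given direction with probability at most $\exp(-t\gamma^2/(32n^2)) \le 2^{-n}$.
Hence, for uniform blocks and for any $\nu$ from Lemma~\ref{lem:tilt} respectively,
\begin{equation} \label{eq:gap}
\Pr[\Lambda < k + 2n] \le 2^{-n}, \qquad \Pr_{\nu^{\otimes t}}[\Lambda > k - n] \le 2^{-n}.
\end{equation}

Let $\Delta$ be the increment in Algorithm~\ref{alg:hard}, and let $\kappa := (-1)^{\langle e,\bb\rangle}$ be its sign.
The increment determines $(\zeta,\sigma,c,\kappa)$ and is determined by them.
Since $\F$ has characteristic two, $-\Delta$ corresponds to $(\zeta,\sigma,c,-\kappa)$.
Given $c$, the vector $\bb$ is uniform on the set
\[
\mathcal{C} := \{\bb' : F(b_j') = F(b_j) \text{ for all } j, \text{ and } A\bb' = A\bb\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
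From every state, the ideal acceptance probability is
\[
\sum_\delta \min\{\Pr[\Delta = \delta], \Pr[\Delta = -\delta]\} = 1 - \E\big|\E[\kappa \mid c]\big|.
\]
The set $\mathcal{C}$ does not depend on $e$.
By orthogonality of characters, the mean of $\E[\kappa \mid c]^2$ over $e$ is $1/|\mathcal{C}|$.
So the rejection probability is at most $\E|\mathcal{C}|^{-1/2}$.
Given $A$ and all $F(b_j)$, the vector $\bb$ is uniform on a set of size $2^\Lambda$, which $A$ divides into at most $2^k$ cells.
The conditional mean of $1/|\mathcal{C}|$ is therefore at most $2^{k-\Lambda}$.
By~(\ref{eq:gap}) and Jensen's inequality, the rejection probability is at most $2^{1-n}$.

Thus $m$ ideal steps agree with $m$ steps of the uncorrected walk except with probability $m2^{1-n}$.
In the uncorrected walk, condition on all labels and signs.
The $\F^3$ part of the sum of the first two increments is
\[
\big(\zeta_1+\zeta_2,\ \ \sigma_1+\sigma_2,\ \ c_1 + c_2 + (\zeta_1+\zeta_2)\sigma_1 + \zeta_2(\sigma_1+\sigma_2)\big).
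\]
The first two coordinates are uniform.
Given them, the third is uniform unless $\zeta_1+\zeta_2 = 0$.
So the $\F^3$ part of the state is within $1/|\F|$ of uniform after $m \ge 2$ steps.
The signs are independent, and each is fair unless $\bb = 0$.
Simple random walk on $\mathbb{Z}_3$ is within $2^{-m}$ of uniform after $m$ steps.
The total distance is at most $2^{-m} + m2^{1-n} + m2^{-L} + 1/|\F| \le 2^{-m} + m2^{2-n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
Fix a rule and a state $z$.
If we fix the coins of the rule and all internal choices except one block, then $\alpha$ is a $[0,1]$-valued circuit in that block.
Its size is bounded by a polynomial $S$ that does not depend on what was fixed, or on $z$.
Take any $\eta = 1/\poly(n)$, and let $\nu$ be given by Lemma~\ref{lem:tilt}.
Changing the blocks from uniform to $\nu$ one at a time gives
\[
\E\,\alpha \le \E_{\nu^{\otimes t}}\,\alpha + t\eta,
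\]
where $A,e,\zeta,\sigma$ remain uniform.

Each $\bb' \ne \bb$ satisfies $A\bb' = A\bb$ with probability $2^{-k}$.
By~(\ref{eq:gap}) and a union bound, under $\nu^{\otimes t}$ we have $\mathcal{C} = \{\bb\}$ except with probability $2^{1-n}$.
In that case no trace has label $c$ and sign $-\kappa$, so $p(z;z') = 0$ and $\alpha = 0$.
Therefore $\E\,\alpha \le 2^{1-n} + t\eta$ for all large $n$ and all $z$.
Since $\eta$ was an arbitrary inverse polynomial, $\max_z \E\,\alpha$ is negligible.

Finally, suppose that a rule is exact and $p(z;z') = 0$.
Then $\Phi(z,z') = \Phi(z',z) = 0$.
Every trace and every setting of the rule's coins has positive probability, so $\alpha = 0$ whenever $z'$ is proposed from $z$.
\end{proof}

The output of Algorithm~\ref{alg:hard} is a deterministic function of its $r$ internal bits, whereas \cite{ctm} assumes that $p_O$ is positive.
This difference is inessential.
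Replace the output, with probability $2^{-r-n}$, by a draw from any fixed distribution with full support.
Symmetry of the flow then bounds the mean of $\alpha$ by $2^{1-n}$ on each trace whose step was previously irreversible, and the proof for exact rules goes through with this additional error.

\subsection{Valid implementations of the interface} \label{app:easy}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Let $\hat\xi$ and $\hat\xi'$ be independent \textsc{assess} estimates of $p(z';z)$ and $p(z;z')$.
They are unbiased, by~(\ref{eq:valid}) with $\phi = 1$.
Applying~(\ref{eq:valid}) to the acceptance probability gives $\Phi(z,z') = \E\min\{\pi(z)\hat\xi, \pi(z')\hat\xi'\}$, which is symmetric.
The ideal flow exceeds this by at most
\[
\pi(z)\,\E\big(p(z';z) - \hat\xi\big)_+ + \pi(z')\,\E\big(p(z;z') - \hat\xi'\big)_+ .
\]
By unbiasedness, each term sums over $(z,z')$ to $\err/2$.
In IS the ratio of the weights is $p(z;x)/\hat\xi$.
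By~(\ref{eq:valid}), its mean absolute difference from $1$ is $\E_x\sum_z \E_{\textsc{assess}}[\one\{\hat\xi > 0\}\,|p(z;x) - \hat\xi|] \le \err$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
The error at any single input is at most $2$, so we may assume that $x$ is sampled exactly.
Pad $u$ so that $r$ is a power of two.
Apply (F2) to the function that maps an index $j \in \{1,\ldots,r\}$ and the coins used to sample $(x,u,z)$ to $(x,z,j,u_{<j})$.
Let $\psi(x,z,u_{<j})$ be the probability that the $j$th internal bit in the answer of $\mathsf{Inv}$ is $1$.
For infinitely many $n$,
\[
\sum_{j=1}^r \E\big|\psi(x,z,u_{<j}) - \Pr[u_j = 1 \mid x,z,u_{<j}]\big| \le r\delta.
\]
Let $\omega$ consist of the coins for $R$ runs of $\mathsf{Inv}$, where $R+2$ is a power of two.
Let $\psi_\omega$ be one plus the number of runs in which that bit is $1$, divided by $R+2$.
Then $0 < \psi_\omega < 1$ and $\E_\omega|\psi_\omega - \psi| \le 2/\sqrt R$.
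For fixed $\omega$, let $Q_\omega(u \mid x,z)$ be the distribution that sets each $u_j$ to $1$ with probability $\psi_\omega(x,z,u_{<j})$.
It has full support, and it can be sampled and evaluated exactly and efficiently.
Define
\[
\hat\xi := \frac{2^{-r}\,p_O(z \mid u,x)}{Q_\omega(u \mid x,z)}.
\]
Both procedures draw a fresh $\omega$.
\textsc{simulate} evaluates $\hat\xi$ at the $u$ that produced $z$, and \textsc{assess} evaluates it at $u \sim Q_\omega(\cdot \mid x,z)$.
Given $\omega$, the probability of $(u,z)$ in \textsc{simulate} is $Q_\omega(u \mid x,z)\,\hat\xi$.
This proves~(\ref{eq:valid}), whether or not $\mathsf{Inv}$ is accurate.
Coupling the bits of $u$ one at a time gives
\[
\err = 2\,\E_{\omega,x,z}\, \tv\big(\Pr[u = \cdot \mid x,z],\ Q_\omega(\cdot \mid x,z)\big) \le 2r\big(\delta + 2/\sqrt R\big).
\]
Take $\delta = \epsilon/(4r)$ and $R \ge (8r/\epsilon)^2$.
\end{proof}

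\begin{proof}[Proof of Proposition~\ref{prop:K}]
For independent uniform $u_1,\ldots,u_K$, the left side of~(\ref{eq:valid}) is $\E[p_O(z \mid u_1,x)\,\phi(\hat\xi)]$.
By symmetry this equals $\E[\hat\xi\phi(\hat\xi)]$.
Fix $x,z$ with $p(z;x) > 0$, and let $Y := p_O(z \mid u,x)/p(z;x)$ for uniform $u$, so that $\E Y = 1$.
Splitting $Y$ at $2^\theta$ gives
\[
\E\Big|\frac{\hat\xi}{p(z;x)} - 1\Big| \le \sqrt{\frac{\E[Y^2\one\{Y \le 2^\theta\}]}{K}} + 2\,\E[Y\one\{Y > 2^\theta\}] \le \sqrt{\frac{2^\theta}{K}} + 2\Pr[\iota > \theta \mid x,z].
\]
Averaging over $(x,z)$ gives the first bound.
Since $y\log(1/y) \le 1$, the negative part of $\iota$ has mean at most $1$.
Hence $\Pr[\iota > \theta] \le (I+1)/\theta$ for $\theta > 0$, and $\theta = \frac12\log K$ gives the second bound.
\end{proof}

\subsection{Optimality of the exponent} \label{app:plant}
Let $C_h(v) := |\{s : h(G(s)) = v\}|$, so that $p_h/\pi = C_h/\lambda$.
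The values of $h$ are uniform and $4n$-wise independent.
We use the following tail bound \cite{br}.
If $Y$ is a sum of $j$-wise independent variables in $[0,1]$, with $j \ge 4$ even, then $\Pr[|Y - \E Y| \ge y] \le 8\big((j\,\E Y + j^2)/y^2\big)^{j/2}$.
Take $j = 4n$ and $y = \lambda/2$.
The bound is at most $8(17/64)^{2n}$, so for large $n$ a union bound gives
\begin{equation} \label{eq:flat}
|C_h(v) - \lambda| \le \lambda/2 \ \text{ for all } v, \qquad \text{except with probability } 2^{-5n/2}.
\end{equation}
Let $P$ be the number of unordered pairs of seeds with the same output.
Then $\chi^2(p_h \| \pi) = 1/\lambda + 2P/(\lambda 2^n) - 1$.
The indicators in $P$ are pairwise independent, so $\mathrm{Var}\,P \le \E P \le \lambda 2^{n-1}$.
By Chebyshev's inequality,
\begin{equation} \label{eq:chi}
\chi^2(p_h\|\pi) \le 2/\lambda, \qquad \text{except with probability } 2\lambda 2^{-n}.
\end{equation}

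The next lemma says that selection does not change the first two moments of the number of unseen seeds behind an output.
Draw $h$, a uniform $v_0 \in \{0,1\}^{n'}$, and uniform seeds $s_1,\ldots,s_N$ independently, where $N \le 2^n$.
Put $v_j := h(G(s_j))$ for $j \ge 1$.
Call a tuple of strings in $\{0,1\}^{8n}$ \emph{fresh} if its entries differ from each other and from every $G(s_j)$.

\begin{lemma} \label{lem:plant}
Let $m \in \{1,2\}$.
Suppose that an algorithm receives $(h,v_0,s_{1:N})$, runs in time $T$, and returns indices $J_1,\ldots,J_m \in \{0,\ldots,N\}$, not necessarily distinct.
For $\mathcal{Y} \subseteq \{0,1\}^{8n}$, let $D(\mathcal{Y})$ be the number of fresh tuples in $\mathcal{Y}^m$ with $h(y_l) = v_{J_l}$ for all $l$.
There is a distinguisher for $G$, obtained uniformly and running in time $T + N\poly(n)$, whose advantage $\adv$ satisfies
\[
\big|\lambda^{-m}\,\E\,D(\mathrm{range}(G)) - 1\big| \le m(N+1)^m\,\adv + O(2^{-n}).
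\]
\end{lemma}

\begin{proof}
Consider the following test on $(y_1,\ldots,y_m)$.
It draws $v_0$ and $s_{1:N}$, and rejects if the tuple is not fresh.
It draws $j_1,\ldots,j_m$ uniformly from $\{0,\ldots,N\}$, and draws $h$ uniformly subject to $h(y_l) = v_{j_l}$ for all $l$.
It then runs the algorithm and accepts if $J_l = j_l$ for all $l$.
The constraints are affine over $\F_2$ in the coefficients of $h$, so $h$ can be drawn by Gaussian elimination.
If the algorithm tosses a coin with rational bias, the test approximates it to accuracy $2^{-4n}$, which is absorbed in the error term.

By freshness and $4$-wise independence, the constraints have probability exactly $2^{-mn'}$.
Hence, when the $y_l$ are independent and uniform on $\mathcal{Y}$, the test accepts with probability
\begin{equation} \label{eq:test}
(N+1)^{-m} \cdot \E\big[\,2^{mn'} D(\mathcal{Y})/|\mathcal{Y}|^m\,\big].
\end{equation}
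Since $G$ is injective, $G(s)$ is uniform on $\mathrm{range}(G)$, and for this set the expectation in~(\ref{eq:test}) is $\lambda^{-m}\E\,D(\mathrm{range}(G))$.

Now take $\mathcal{Y} = \{0,1\}^{8n}$.
By Chebyshev's inequality and a union bound, every fiber of $h$ has size $(1 \pm 2^{-n})2^{8n-n'}$, except with probability $2^{-4n}$.
Freshness excludes at most $N+1$ elements of a fiber, and the quantity inside the expectation never exceeds $2^{2n}$.
So the expectation is $1 + O(2^{-n})$.

For $m=1$ the test is the required distinguisher.
For $m=2$, the distinguisher on input $y$ runs the test on either $(y,\text{uniform})$ or $(G(s),y)$, with equal probability.
Its advantage is half the difference between the two values of~(\ref{eq:test}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
For (a), suppose that~(\ref{eq:flat}) and~(\ref{eq:chi}) hold.
Then $\frac12 \le p_h/\pi \le \frac32$.
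The output is a function of the seed, so $\iota = -\log p_h(z) \in [n'-1,n'+1]$ and $I$ is the entropy of $p_h$.
Thus $n'-1 \le I \le n'$ and $\iota \le I+2$.
For independent $z,z' \sim \pi$,
\[
a^* = 1 - \frac12\,\E\Big|\frac{p_h(z)}{\pi(z)} - \frac{p_h(z')}{\pi(z')}\Big| \ge 1 - \frac12\sqrt{2\chi^2(p_h\|\pi)} \ge 1 - \lambda^{-1/2}.
\]
Now apply Lemma~\ref{lem:valid} and Proposition~\ref{prop:K} with $\theta = I+2$.

For (b), apply Lemma~\ref{lem:plant} with $m = N = 1$.
Let $v_0$ be the current state, and let $J_1 = 1$ if the rule accepts and $J_1 = 0$ otherwise.
Given $h$, the next state $v_{J_1}$ has distribution $q_h$.
The seed $s_1$ is not counted by $D$, so $C_h(v_{J_1}) \ge D(\mathrm{range}(G)) + \one\{J_1 = 1\}$.
Therefore
\[
\E\,C_h(v_{J_1}) - \lambda \ge \bar a - \lambda\big(2\,\adv + O(2^{-n})\big).
\]
The mean of $C_h$ under $\pi$ is exactly $\lambda$, and $C_h \le 2^n$.
So~(\ref{eq:flat}) gives
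\[
\E\,C_h(v_{J_1}) - \lambda = \E_h \sum_v \big(q_h(v) - \pi(v)\big)\big(C_h(v) - \lambda\big) \le \lambda\,\E_h\tv(q_h,\pi) + 2^{-n}.
\]
Combining the two displays proves the claim.
\end{proof}

\subsection{Failure of efficient selection} \label{app:is}

\begin{proof}[Proof of Theorem~\ref{thm:is}]
Put $R := \lceil 13/\epsilon \rceil$, so that $d = R\lambda$.
For (a), suppose that~(\ref{eq:flat}) and~(\ref{eq:chi}) hold.
Then $\chi^2(\pi\|p_h) \le 2\chi^2(p_h\|\pi) \le 4/\lambda$.
The ideal weight $W := \pi^{\otimes d}/p_h^{\otimes d}$ therefore has mean at most $(1+4/\lambda)^d \le \exp(4R)$ under the target, and mean $1$ under the proposal.
By Jensen's inequality, resampling from $N_0$ particles returns $z$ with probability at least
\[
\pi^{\otimes d}(z)\,\frac{N_0}{W(z) + N_0 - 1} \ge \pi^{\otimes d}(z)\Big(1 - \frac{W(z)}{N_0}\Big).
\]
The total variation error is at most $\exp(4R)/N_0$, so $N_0 = \lceil \exp(4R)/\epsilon \rceil$ suffices.

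For (b), let $s_1,\ldots,s_N$ be all the seeds in the executions given to the selector, so $N = \poly(n)$.
Its output is $(v_{J_1},\ldots,v_{J_d})$ for distinct indices $J_l \ge 1$.
Let $X_l$ be the number of strings $y \in \mathrm{range}(G) \setminus \{G(s_1),\ldots,G(s_N)\}$ with $h(y) = v_{J_l}$.
Apply Lemma~\ref{lem:plant} to $J_l$, to $(J_l,J_l)$, and to $(J_l,J_{l'})$ for $l \ne l'$.
This gives
\begin{align*}
\E X_l &= \lambda + \negl, \\
\E[X_l(X_l - 1)] &= \lambda^2 + \negl, \\
\E\big[X_lX_{l'} - X_l\,\one\{v_{J_l} = v_{J_{l'}}\}\big] &= \lambda^2 + \negl.
\end{align*}
The errors are uniform in $l$ and $l'$, because the worst pair can be built into the distinguisher.
The probability that two of $v_1,\ldots,v_N$ coincide is at most $N^2(2^{-n} + 2^{-n'})$.
Together with~(\ref{eq:flat}) and $X_l \le 2^n$, this shows that the term with the indicator has negligible mean.
Expanding the square, we obtain
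\[
\E\Big(\sum_{l=1}^d X_l - d\lambda\Big)^2 = d\lambda + \negl.
\]
Define the event $E_h := \{z : \sum_l C_h(z_l) > d\lambda + d/2\}$.
Since $C_h(v_{J_l}) \ge X_l + 1$, Chebyshev's inequality gives $\E_h\,q_h(E_h) \ge 1 - 4/R - \negl$.
Under the target, $\sum_l C_h(z_l)$ has mean $d\lambda$ and variance $d\lambda^2\chi^2(p_h\|\pi)$.
When~(\ref{eq:chi}) holds, this variance is at most $2d\lambda$, and so $\pi^{\otimes d}(E_h) \le 8/R$.
Therefore
\[
\E_h\tv(q_h,\pi^{\otimes d}) \ge 1 - 12/R - \negl \ge 1 - \epsilon
\]
for all large $n$.
\end{proof}

\end{document}
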